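# ON A MAXIMAL INEQUALITY OF ROSÉN FOR VECTOR POPULATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a sample $X_1,\dots,X_n$ from a population $\pi=(a_1,\dots,a_N)$, where $N\ge n$. A sampling procedure $P$ is *symmetric* if the distribution of the sequence of selected units is unchanged when the units are relabelled. We write $Q$ for sampling without replacement, and $E_P$, $E_Q$ for the corresponding expectations. For a convex function $\varphi$ and a non-empty set $K\subset\{1,\dots,n\}$, put

$$F=\max_{k\in K}\varphi(X_1+\cdots+X_k).$$

When $K$ has one element, Hoeffding [4] proved that $E_QF\le E_PF$ if $P$ is sampling with replacement. Rosén [9] extended this to all symmetric procedures, and then to maxima (Theorem 4 in [9]).

THEOREM (Rosén). *If the population consists of real numbers and $\varphi$ is convex and monotone, then, for every $K$ and every symmetric $P$,*

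$$E_QF\le E_PF. \tag{1.1}$$

The inequality for a single sum holds for populations of vectors, with the same proof. Gross and Nesme [3] use this fact for matrices. Here we determine how much of (1.1) survives the passage to vectors.

Let $C_n$ be the least constant such that

$$E_QF\le C_n\,E_PF \tag{1.2}$$

for all $d$, all populations in $\mathbb R^d$ of size at least $n$, all symmetric $P$, all $K$ and all convex $\varphi:\mathbb R^d\to[0,\infty)$. We shall prove that

$$C_n\sim\frac{\log n}{\log\log n}\qquad(n\to\infty). \tag{1.3}$$

The whole loss occurs already in the plane, for functions $\varphi$ which are non-decreasing in both coordinates. The same example shows that, for a maximum of $J$ terms and unrestricted $n$, the trivial factor $J$ cannot be lowered. If only $K=\{1,\dots,n\}$ is allowed, the order of the constant is still $\log n/\log\log n$, and three dimensions suffice.

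On the line, by contrast, the factor is at most 2 for every non-negative convex $\varphi$, since such a function is the maximum of two monotone ones. Rosén conjectured that it is 1. We do not consider that question.

Karlin [6] continued the study of the functions for which $Q$ is optimal among symmetric procedures. Shao [11] proved an analogue of (1.1) for negatively associated real variables. Martingale inequalities for sampling without replacement were developed by Serfling [10] and by Bardenet and Maillard [1]. Manole and Ramdas [7] apply reverse martingales to convex functionals of empirical measures. We know of no earlier counterexample to (1.1) for vectors, nor of an estimate for $C_n$. A short reverse martingale argument gives $C_n=O(\log n)$, and most of our work goes into gaining the factor $\log\log n$.

The example is given in Section 3, and the upper bound is proved in Sections 4–6. Throughout, $L=\log n$.

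**2. About symmetric procedures.** Partition the draws $1,\dots,n$ into *blocks*, numbered in the order of their first elements. Let $\sigma$ be a uniformly distributed permutation of $1,\dots,N$. The procedure in which every draw in block $b$ selects the unit $\sigma(b)$ will be called *pure*.

LEMMA 2.1. *Every symmetric procedure is a mixture of pure procedures.*

PROOF. Two sequences of units can be relabelled into each other exactly when they have the same pattern of coincidences. Given its pattern, a symmetric sample is therefore uniformly distributed. (This decomposition is used in the proof of Theorem 3 in [9].) ∎

For a pure procedure $P$, let $w_b(t)$ be the number of the first $t$ draws which belong to block $b$. Let $r(t)\le t$ be the number of blocks met by these draws. The partial sums under $Q$ and $P$ can be realized together as

$$S_k=\sum_{b\le k}a_{\sigma(b)},\qquad T_t=\sum_{b\le r(t)}w_b(t)\,a_{\sigma(b)} .$$

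We put

$$M=\max_{t\in K}\varphi(T_t),$$

so that $EM=E_PF$.

Let $\mathcal F_k$ be generated by $\sigma(k+1),\dots,\sigma(N)$. These fields increase as $k$ decreases. Conditional expectation and probability given $\mathcal F_k$ are denoted by $E_k$ and $\Pr_k$. On an atom of $\mathcal F_k$, the set $A_k=\{\sigma(1),\dots,\sigma(k)\}$ is fixed and its ordering is uniform. Hence

$$E_kT_t=(t/k)S_k\qquad\text{if } r(t)\le k. \tag{2.1}$$

LEMMA 2.2. *If $K$ has $J$ elements, $P$ is symmetric and $\varphi\ge0$ is convex, then $E_QF\le J\,E_PF$.*

PROOF. We may take $P$ pure. By (2.1) and Jensen's inequality, $\varphi(S_k)\le E_kM$ for $k\in K$. Take expectations and sum over $k$. ∎

**3. On the lower bound.**

THEOREM 1. *There are populations, pure procedures $P$ and functions $\varphi$ with $E_PF>0$ for which the following hold.*

(a) *Given $J\ge1$ and $\varepsilon>0$, we have $E_QF\ge(J-\varepsilon)E_PF$ for a population in $\mathbb R^2$, some $n$, and some $K$ with $J$ elements.*

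(b) *As $n\to\infty$, we have $E_QF\ge(1-o(1))(L/\log L)\,E_PF$ for populations in $\mathbb R^2$ and suitable $K$.*

(c) *As $n\to\infty$, we have $E_QF\ge(\frac12-o(1))(L/\log L)\,E_PF$ for populations in $\mathbb R^3$ and $K=\{1,\dots,n\}$.*

*In each case $\varphi$ is non-negative, non-decreasing in every coordinate, and a maximum of finitely many linear functions.*

REMARK. Suppose for a moment that $\varphi$ could depend on $k$. Take $\pi=(1,0,\dots,0)$ and $\varphi_k(x)=x^+/k$, and let $P$ repeat its first unit throughout. The ratio of the two expectations is then $1+\frac12+\cdots+\frac1n$. We imitate this with a single function. A second coordinate with a very heavy tail records roughly how many different units have been drawn, and so plays the part of $k$.

PROOF. Let $\rho$ be a large integer and $c=\lceil3\log\rho\rceil$, so that $2c^2+1\le\rho$. Put $n_j=\rho^j$, and let $n\ge n_J$.

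*The population.* There is one special unit, with value $(1,0,-1)$. There are $N-1$ ordinary units, where $N-1\ge n$ is a multiple of $cn_J$. Each ordinary unit has a *rank* in $\{0,\dots,J-1\}$. For $1\le j<J$, the proportion of ordinary units with rank at least $j$ is $1/(cn_j)$. A unit of rank $\tau$ has value $(0,-n^{4\tau},-1)$.

*The function.* For $\beta\in\{0,1\}$ let

$$\ell_j(x,y,z)=\frac{x}{n_j}+n^{1-4j}y+\frac{\beta z}{n_j^2},\qquad \varphi=\max(0,\ell_1,\dots,\ell_J).$$

For (a) and (b) we take $\beta=0$ and $K=\{n_1,\dots,n_J\}$, and discard the third coordinate. For (c) we take $\beta=1$ and $K=\{1,\dots,n\}$.

Suppose that the special unit occurs $x$ times in the first $t$ draws. If these draws include a unit of rank at least $j$, then $\ell_j\le0$ at their sum. Otherwise

$$\ell_j\ge x/n_j-\beta t/n_j^2-n^{-2}. \tag{3.1}$$

In both cases $\ell_j\le x/n_j-\beta t/n_j^2$. In particular, $F=0$ unless the special unit is drawn.

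*Sampling without replacement.* Condition on the special unit being selected at draw $p$, where $n_{j-1}<p\le n_j$. This event has probability $1/N$. With conditional probability at least $1-1/c$, none of the first $n_j$ draws has rank $j$ or more. We then apply (3.1) with $t=n_j$ if $\beta=0$, and with $t=p$ if $\beta=1$. Over this range of $p$,

$$\sum_p \frac1{n_j}=1-\frac1\rho,\qquad \sum_p\frac{n_j-p}{n_j^2}\ge\frac12\Big(1-\frac2\rho\Big)^2 .$$

Summing over $j$, we obtain

$$N\,E_QF\ge2^{-\beta}J(1-1/c)(1-2/\rho)^2-1/n. \tag{3.2}$$

*The procedure $P$.* For $1\le j<J$, the $j$th *run* consists of the $c^2n_j+1$ draws which follow draw $n_j$. It ends no later than draw $n_{j+1}$. The $J$th run consists of all draws after $n_J$, if there are any. Each draw in a run selects a new unit, and every other draw selects the same unit as the first draw. This defines a pure procedure.

Condition on the special unit occupying a given block, which again has probability $1/N$. For $j<J$, let $\kappa_j$ be the highest rank in run $j$. That run contains a simple random sample of at least $c^2n_j$ ordinary units. For $1\le i\le j$, therefore,

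$$\Pr(\kappa_j\le j-i)\le\Big(1-\frac1{cn_{j-i+1}}\Big)^{c^2n_j}\le\exp(-c\rho^{i-1})\le\rho^{-3i}.$$

Consequently

$$E(\rho^{\,j-\kappa_j};\ \kappa_j<j)\le2\rho^{-2}. \tag{3.3}$$

Once run $j$ is complete, all $\ell_i$ with $i\le\kappa_j$ are non-positive, and so

$$\varphi\le\rho^{\,j-\kappa_j}\,x/n_{j+1}. \tag{3.4}$$

There are three cases.

1. The special unit is drawn first. Until the first run ends, $x\le n_1$ and $\varphi\le1$. Between the ends of runs $j$ and $j+1$ we have $x\le n_{j+1}$. By (3.3) and (3.4), the conditional mean of $F$ is at most $1+2J\rho^{-2}$.

2. The special unit is in run $j<J$, so that $x\le1$. If $\beta=0$, only the sums of $n_{j+1}$ or more terms matter. By (3.3) and (3.4), the conditional mean of $F$ is at most $2/n_{j+1}$. If $\beta=1$, then $\ell_1,\dots,\ell_j$ are negative for $t>n_j$, and $F\le1/n_{j+1}$.

3. The special unit is in run $J$. Then $F=0$ for both values of $\beta$.

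Adding over the blocks gives

$$N\,E_PF\le1+2J\rho^{-2}+4Jc^2/\rho\le1+5Jc^2/\rho. \tag{3.5}$$

For (a), fix $J$, take $n=n_J$, and let $\rho\to\infty$ in (3.2) and (3.5). For (b) and (c), take $\rho=\lceil L(\log L)^2\rceil$ and $J=\lfloor L/\log\rho\rfloor$. Then $J\sim L/\log L$ and $Jc^2/\rho\to0$. In all cases $E_PF>0$, by (3.2) and Lemma 2.2. ∎

**4. Some maximal estimates.** From now on $P$ is pure, $\varphi\ge0$, and the notation is that of Section 2. For $0<\delta<1$ put

$$U_k(\delta)=\int_0^\infty p_k(\lambda)\,1\{p_k(\lambda)\ge\delta\}\,d\lambda,\qquad p_k(\lambda)=\Pr\nolimits_k(M>\lambda).$$

If $Z\le M$ on an atom of $\mathcal F_k$ and $H\ge0$, then on that atom

$$E_k\min(Z^+,H)\le\int_0^Hp_k(\lambda)\,d\lambda\le U_k(\delta)+\delta H. \tag{4.1}$$

LEMMA 4.1. $E\max_{k\le n}U_k(\delta)\le(1+\log(1/\delta))\,EM$.

PROOF. Let $p^*=\max_kp_k(\lambda)$. Doob's inequality gives $\Pr(p^*\ge x)\le\Pr(M>\lambda)/x$. Thus

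$$E(p^*;\,p^*\ge\delta)=\delta\Pr(p^*\ge\delta)+\int_\delta^1\Pr(p^*>x)\,dx\le(1+\log(1/\delta))\Pr(M>\lambda).$$

Now integrate over $\lambda$. ∎

We next treat large values of $M$ which are caused by one unit falling in one block. Fix $0<\gamma\le1/10$, and define

$$D_k(\lambda)=\{(b,i):\ b\le k,\ i\in A_k,\ \Pr\nolimits_k(M>\lambda\mid\sigma(b)=i)\ge1-3\gamma\}.$$

We regard $b$ as a row index and $i$ as a column index. Let $v_k(\lambda)\le k$ be the largest number of elements of $D_k(\lambda)$ in one column. Let $g_k(\lambda)$ be the number of elements which remain when one is deleted from every non-empty row. Put

$$V_k=\int_0^\infty v_k(\lambda)\,d\lambda,\qquad G_k=\int_0^\infty\min\big(1,\,g_k(\lambda)/k\big)\,d\lambda .$$

LEMMA 4.2. *For any $t_1,\dots,t_J\in\{2,\dots,n\}$,*

$$E\max_{j\le J}\ \max_{2\le k\le t_j}\frac{V_k}{t_j}\le\frac{J+2+2/\gamma}{1-4\gamma}\,EM. \tag{4.2}$$

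*Moreover,*

$$E\max_{2\le k\le n}G_k\le\frac{5+2/\gamma}{1-4\gamma}\,EM. \tag{4.3}$$

REMARK. No logarithm appears in (4.3), because one element is deleted from each row. A related effect of removing extreme terms is known for the strong law of large numbers (Mori [8]). The selection below follows the pattern of covering arguments such as that of Córdoba and Fefferman [2]. The last step is an instance of Burkholder's special function method.

PROOF. Fix $\lambda$. We let time run through $k=n,n-1,\dots,2$ and mark certain pairs. A marked pair $(b,i)$ is *alive* at time $k$ if $b\le k$ and $i\in A_k$. At time $k$ we proceed as follows.

1. If $\sigma(b)=i$ for some marked pair with $b>k$, all marking halts for good.
2. Otherwise we mark the unmarked pairs of $D_k(\lambda)$ one by one, in lexicographic order. Before each mark, we halt for good if more than $\gamma(k-1)$ marked pairs are alive.

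These decisions are $\mathcal F_k$-measurable. Let $\alpha_k$ be the number of marks made at time $k$, and let $\alpha=\sum_k\alpha_k/k$. Let $k\mu_k$ be the number of pairs alive at time $k$ after these marks. If there is no halt, every pair of $D_k(\lambda)$ is alive at time $k$.

We first show that

$$(1-4\gamma)E\alpha\le\Pr(M>\lambda). \tag{4.4}$$

When $(b,i)$ is marked at time $k$, consider the subset of the current atom on which $\sigma(b)=i$, $M>\lambda$, and $\sigma(b')\ne i'$ for all previously marked pairs $(b',i')$ which are alive. Given $\sigma(b)=i$, each equality $\sigma(b')=i'$ has conditional probability at most $1/(k-1)$. The subset therefore has $\Pr_k$-probability at least $(1-4\gamma)/k$.

These subsets are disjoint. Indeed, suppose that $\sigma$ belongs to the subset for $(b,i)$, marked at time $k$, and to the subset for an earlier mark $(b',i')$. Then $\sigma(b')=i'$. If $b'\le k$, the earlier pair is alive, which was excluded. If $b'>k$, marking has already halted. This proves (4.4).

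A pair alive at time $k$ is alive at time $k-1$ with conditional probability at most $(k-1)/k$. Hence $\mu_k-\sum_{l\ge k}\alpha_l/l$ is a supermartingale, starting at zero, as $k$ decreases. It follows that

$$E\mu_\tau\le E\alpha\quad\text{for every stopping time }\tau. \tag{4.5}$$

A mark made at time $k$ satisfies $\sigma(b)=i$ with conditional probability $1/k$. A halt by rule 1 thus has probability at most $E\alpha$. A halt by rule 2 forces $\mu_k>\gamma/2$. By (4.5),

$$\Pr(\text{halt})\le(1+2/\gamma)E\alpha. \tag{4.6}$$

If there is no halt and $k\le t_j$, then

$$v_k(\lambda)\le t_j\mu_{t_j}+\sum_{k\le l<t_j}\alpha_l\le t_j(\mu_{t_j}+\alpha).$$

In any case $v_k(\lambda)\le t_j$. Therefore

$$E\max_j\max_{2\le k\le t_j}v_k(\lambda)/t_j\le\Pr(\text{halt})+(J+1)E\alpha .$$

Using (4.4) and (4.6) and integrating over $\lambda$, we get (4.2).

For (4.3), let $m_b$ be the current number of pairs alive in row $b$. At time $k$ put

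$$y_b=\Big(\frac{m_b(m_b-1)}{k(k-1)}\Big)^{1/2},\qquad Y=\sum_by_b .$$

If there is no halt, then $g_k(\lambda)/k\le Y$ after the marks at time $k$. The quantity $Y$ changes in two ways.

First, time passes from $k$ to $k-1$, where $k\ge3$. Two living pairs in the same row both survive with conditional probability at most $(k-2)/k$. The new values thus satisfy $E_k(y_b')^2\le y_b^2$, and Minkowski's inequality gives $E_k(Y')^2\le Y^2$.

Secondly, a mark is made at time $k$. Since $\sqrt{(m+1)m}-\sqrt{m(m-1)}\le\sqrt2$ for integers $m\ge0$, this raises $Y$ by at most $2/k$.

Let $Y^*$ be the running maximum of $Y$, and put $\Phi=Y^*+Y^2/Y^*$, with $\Phi=0$ when $Y^*=0$. A step of the first kind leaves $\Phi=0$ unchanged. If $Y^*>0$, it gives $\Phi'\le Y^*+(Y')^2/Y^*$. (When $Y'>Y^*$, this is the inequality $2Y'\le Y^*+(Y')^2/Y^*$.) Such a step therefore does not increase $E\Phi$. A step of the second kind raises $\Phi$ by at most twice the increase in $Y$. At the end we have $EY^*\le E\Phi\le4E\alpha$, and so

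$$E\max_k\min(1,g_k(\lambda)/k)\le\Pr(\text{halt})+4E\alpha .$$

Now (4.3) follows from (4.4) and (4.6) by integration. ∎

**5. On linear functions of the sample.** We shall replace $\varphi$ by a supporting affine function at $S_k$. Two elementary estimates are needed.

LEMMA 5.1. *On an atom of $\mathcal F_k$, $k\le n$, let $Z=\theta+\sum_{b\le k}w_bu_{\sigma(b)}$, with real constants $\theta,w_b,u_i$. If $Z\le M$ there, then*

$$E_k|Z|\le4U_k(\delta_0)+3(E_kZ)^-,\qquad \delta_0=1/(6n^3).$$

PROOF. Let $\omega$ be the product of the ranges of $(w_b)_{b\le k}$ and $(u_i)_{i\in A_k}$. Then $|Z-E_kZ|\le k\omega$.

Suppose $\omega>0$. Choose two indices $b$ with extreme $w_b$ and two units $i$ with extreme $u_i$. Each of the two ways of matching them has probability $1/(k(k-1))$, and passing from one to the other changes $Z$ by $\omega$. Thus $E_k|Z-E_kZ|\ge\omega/k^2$. This also holds when $\omega=0$.

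Write $z_+=E_kZ^+$ and $z_-=(E_kZ)^-$. Since $E_k|Z-E_kZ|\le2(z_++z_-)$, we obtain $Z^+\le3n^3(z_++z_-)$. By (4.1),

$$z_+\le U_k(\delta_0)+\tfrac12(z_++z_-).$$

Hence $z_+\le2U_k(\delta_0)+z_-$. Finally, $E_k|Z|\le2z_++z_-$. ∎

REMARK. Let $k\in K$ and take $Z=\ell(T_k)$, where $\ell$ supports $\varphi$ at $S_k$. We get $\varphi(S_k)\le4U_k(\delta_0)$, and Lemma 4.1 gives $C_n=O(\log n)$. This argument allows $\varphi$ to depend on $k$. By the remark after Theorem 1, its order is sharp in that generality.

LEMMA 5.2. *Let $\xi_b$ be finitely many independent variables with mean zero, and let $E|\sum\xi_b|\le\Delta$. For $h>0$,*

$$E\Big(\sum\xi_b-3h\Big)^+\le\sum E(\xi_b;\,\xi_b>h)+2\Delta^2/h .$$

PROOF. We use the stopping argument of Hoffmann-Jørgensen [5]. By Jensen's inequality, every subsum of the $\xi_b$ has absolute mean at most $\Delta$. Put $\xi_b'=\xi_b1\{\xi_b\le h\}\le\xi_b$, and let $x>0$.

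By Doob's inequality, the partial sums of the $\xi'_b$ ever exceed $x$ with probability at most $\Delta/x$. When they first do so, they are at most $x+h$. Given the index at which this happens, the sum of the remaining terms exceeds $x$ with probability at most $\Delta/x$. Hence

$$\Pr\Big(\sum\xi_b'>h+2x\Big)\le\Delta^2/x^2 .$$

Integration over $x\ge h$ gives $E(\sum\xi_b'-3h)^+\le2\Delta^2/h$, and the lemma follows. ∎

Put $R=L/(\log L)^3$. We call an index $t$ *heavy* if the blocks with $w_b(t)<L^5$ account for at most $t/R$ of the first $t$ draws. For large $n$, a heavy index satisfies

$$r(t)\le t/R+t/L^5\le2t/R. \tag{5.1}$$

Let $k_0=\min K$, and put

$$B_k=\frac{U_k(\delta_0)}{L}+4R\,U_k(L^{-11})+\frac{2G_k}{\gamma^2}.$$

The next lemma is the main step. Its proof shows that $\varphi(S_k)$ can exceed $B_k$ only in the manner of our example: nearly all draws lie in large blocks, and one unit suffices to account for the value of $\varphi$.

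LEMMA 5.3. *Let $n$ be sufficiently large, depending only on $\gamma$. Let $k\in K$, $k\ge2$, and consider an atom of $\mathcal F_k$ on which $\varphi(S_k)>B_k$. Then $k$ is heavy, and*

$$(1-5\gamma)\,\varphi(S_k)\le V_k/t \tag{5.2}$$

*holds for $t=k$. If $k\ge2k_0$, it also holds for every heavy $t\in K$ with $k\le t\le Rk/2$.*

PROOF. Call the indices $t$ for which (5.2) is asserted *admissible*. They all satisfy $r(t)\le k$, by (5.1) when $t>k$.

All the quantities concerned are homogeneous in $\varphi$, so we may assume that $\varphi(S_k)=1$ on the atom. Then

$$U_k(\delta_0)\le L,\qquad U_k(L^{-11})\le1/(4R),\qquad G_k\le\gamma^2/2. \tag{5.3}$$

For the rest of the proof, probabilities and expectations are conditional on the atom.

Choose an affine function $\ell\le\varphi$ with $\ell(S_k)=1$. Put $\theta=\ell(0)$ and $u_i=\ell(a_i)-\theta$. For $t\in K$ with $r(t)\le k$, let

$$Z_t=\ell(T_t)=\theta+\sum_{b\le k}w_b(t)u_{\sigma(b)} .$$

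Then $Z_t\le M$, and by (2.1), $EZ_t=\theta+(t/k)(1-\theta)$.

*Step 1. First moments.* We claim that

$$E|Z_k|\le4L,\qquad E|Z_t|\le L^3\quad\text{for admissible }t. \tag{5.4}$$

The first inequality follows from Lemma 5.1. If some $t>k$ is admissible, then $k_0\le k/2$. When $\theta>0$ this gives $EZ_{k_0}\ge\theta/2>0$, and Lemma 5.1 yields $\theta\le8L$. Whatever the sign of $\theta$, we thus have $EZ_t\ge-8L\cdot R/2\ge-4L^2$. One more application of Lemma 5.1 proves (5.4).

*Step 2. Large pairs.* Choose $q$ so that at most $\gamma k$ of the numbers $u_i$, $i\in A_k$, exceed $q$, while at least $\gamma k$ of them are at least $q$. Put $s_i=(u_i-q)^+$, and let $i^*\in A_k$ maximize $s_i$.

For admissible $t$, call a pair $(b,i)$ with $b\le k$, $i\in A_k$ *large at $t$* if

$$w_b(t)\ge L^5\quad\text{and}\quad w_b(t)s_i\ge L^4 .$$

We claim that such a pair satisfies

$$(b,i)\in D_k(\lambda)\qquad\text{for }0\le\lambda<(1-2\gamma)w_b(t)s_i. \tag{5.5}$$

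Let $b'=\sigma^{-1}(i)$, and interchange the units in positions $b$ and $b'$. The result is uniformly distributed subject to having $i$ in position $b$. The new value of $Z_t$ is

$$Z_t+(w_b(t)-w_{b'}(t))(u_i-u_{\sigma(b)}).$$

Each of the three events

$$u_{\sigma(b)}>q,\qquad w_{b'}(t)>\gamma L^5,\qquad Z_t<-\gamma L^4$$

has probability at most $\gamma$. For the second this follows from $Ew_{b'}(t)=t/k\le L$, and for the third from (5.4). Outside these events, the new value is at least

$$(1-\gamma)w_b(t)s_i-\gamma L^4\ge(1-2\gamma)w_b(t)s_i.$$

This proves (5.5).

Until Step 5 we write $w_b=w_b(k)$ and $Z=Z_k$, and "large" means large at $k$. Put

$$\nu=\frac1k\sum_{(b,i)\text{ large},\ i\ne i^*}w_bs_i .$$

Let $kf(\lambda)$ be the number of pairs in this sum with $(1-2\gamma)w_bs_i>\lambda$. By (5.5) they lie in $D_k(\lambda)$, and every row which contains one of them also contains $(b,i^*)\in D_k(\lambda)$. Hence $G_k\ge\int_0^\infty\min(1,f(\lambda))\,d\lambda$.

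The function $f$ is non-increasing, and it is constant on $[0,(1-2\gamma)L^4)$. So (5.3) excludes $f(0)>1$. It follows that $G_k\ge(1-2\gamma)\nu$, whence

$$\nu\le\gamma^2. \tag{5.6}$$

*Step 3. Reduction to independent summands.* Split $A_k$ uniformly at random into groups $\Gamma_b$ of sizes $w_b$, $b\le r(k)$. Given the grouping $\Gamma$, choose $I_b$ uniformly from $\Gamma_b$, independently for different $b$. By symmetry, $(I_b)$ has the distribution of $(\sigma(b))_{b\le r(k)}$. Since $\theta+\sum_{i\in A_k}u_i=1$, we may realize $Z$ as

$$Z=1+\sum_b\xi_b,\qquad \xi_b=w_bu_{I_b}-\sum_{i\in\Gamma_b}u_i .$$

Given $\Gamma$, the $\xi_b$ are independent with mean zero.

Call $\Gamma$ *regular* if $E(|Z-1|\mid\Gamma)\le L^3$ and every group with $w_b\ge L^5$ contains at least $\gamma w_b/2$ units with $u_i\ge q$. A hypergeometric variable with mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. This is Chernoff's bound, which applies by Theorem 4 in [4]. Together with (5.4), it shows that

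$$\Pr(\Gamma\text{ is not regular})\le(4L+1)L^{-3}+ne^{-\gamma L^5/8}\le5L^{-2}. \tag{5.7}$$

Fix a regular $\Gamma$. By Jensen's inequality, $E(|\xi_b|\mid\Gamma)\le L^3$ for every $b$. Suppose that the choice $I_b=i$ gives $\xi_b>L^8$. This choice has probability $1/w_b$, so $w_b>L^5$.

Put $c_b=w_bq-\sum_{j\in\Gamma_b}u_j$. By regularity, $\Pr(\xi_b\ge c_b\mid\Gamma)\ge\gamma/2$. Hence $c_b\le2L^3/\gamma\le\gamma L^8$. For the choice $I_b=i$ we therefore have

$$w_b(u_i-q)=\xi_b-c_b\ge(1-\gamma)\xi_b .$$

In particular $(b,i)$ is large. If $W$ denotes the sum of $s_i$ over the large pairs $(b,i)$ with $i\in\Gamma_b$, we have shown that

$$\sum_bE(\xi_b;\,\xi_b>L^8\mid\Gamma)\le W/(1-\gamma).$$

Now $Z\le\min(Z^+,L^9)+(Z-1-3L^8)^+$. Lemma 5.2, with $h=L^8$ and $\Delta=L^3$, gives for regular $\Gamma$

$$1\le E(\min(Z^+,L^9)\mid\Gamma)+2L^{-2}+W/(1-\gamma).$$

By (4.1) and (5.3), $E\min(Z^+,L^9)\le1/(4R)+L^{-2}$. Let $\mathcal E$ be any event determined by $\Gamma$. Integrating over the regular groupings in $\mathcal E$, and using (5.7) and $8L^{-2}\le1/(4R)$, we obtain

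$$\Pr(\mathcal E)\le\frac1{2R}+\frac{E(W;\mathcal E)}{1-\gamma}. \tag{5.8}$$

*Step 4. Two choices of $\mathcal E$.* First let $\mathcal E$ be the sure event. We have $EW\le s_{i^*}+\nu$, and $1/R\le\gamma$ for large $n$. Thus (5.6) and (5.8) give

$$s_{i^*}\ge(1-\gamma)^2-\gamma^2=1-2\gamma. \tag{5.9}$$

Next let $\mathcal E$ be the event that $i^*$ falls in a group of size less than $L^5$. Its probability $\eta$ is the proportion of the first $k$ draws which lie in blocks with $w_b<L^5$. On $\mathcal E$, the unit $i^*$ contributes nothing to $W$. For a large pair $(b,i)$ with $i\ne i^*$, we have $\Pr(i\in\Gamma_b;\,\mathcal E)=\eta w_b/(k-1)$. Hence $E(W;\mathcal E)\le2\gamma^2\eta$, and (5.8) gives $\eta\le1/(2R)+\eta/2$. So $\eta\le1/R$, which means that $k$ is heavy.

*Step 5. Conclusion.* Every admissible $t$ is now known to be heavy. By (5.9), the pair $(b,i^*)$ is large at $t$ whenever $w_b(t)\ge L^5$. These pairs lie in one column, so (5.5) yields

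$$V_k\ge(1-2\gamma)s_{i^*}\sum_{b:\,w_b(t)\ge L^5}w_b(t)\ge(1-2\gamma)^2(1-1/R)\,t\ge(1-5\gamma)t .$$

This is (5.2). ∎

**6. On the upper bound.**

THEOREM 2. *The least constant in* (1.2) *satisfies*

$$\lim_{n\to\infty}C_n\,\frac{\log\log n}{\log n}=1 .$$

PROOF. The lower bound is Theorem 1(b). For the upper bound we may take $P$ pure, by Lemma 2.1. Fix $\gamma$ and let $n$ be large. All error terms below depend only on $n$ and $\gamma$.

Let $t_1$ be the largest heavy index in $K$, and let $t_{j+1}$ be the largest heavy index in $K$ below $2t_j/R$. Continuing as long as possible, we obtain a possibly empty sequence $t_1,\dots,t_J$ with

$$J\le1+\frac{L}{\log(R/2)}=(1+o(1))\frac{L}{\log L}. \tag{6.1}$$

Every heavy $k\in K$ satisfies $k\le t_j\le Rk/2$ for some $j$.

Put also $t_0=\min(2k_0,n)$. If $k\in K$ and $k<2k_0$, then $k\le t_0\le2k$. If $1\in K$, then $\varphi(S_1)=\varphi(T_1)\le M$. Lemma 5.3 therefore gives

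$$\max_{k\in K}\varphi(S_k)\le M+\max_{2\le k\le n}B_k+\frac1{1-5\gamma}\Big(\max_{1\le j\le J}\max_{2\le k\le t_j}\frac{V_k}{t_j}+2\max_{2\le k\le t_0}\frac{V_k}{t_0}\Big),$$

where an empty maximum is zero.

By Lemma 4.1 and (4.3),

$$E\max_{2\le k\le n}B_k\le\Big(\frac{1+\log(6n^3)}{L}+4R(1+11\log L)+O(1)\Big)EM=o\Big(\frac L{\log L}\Big)EM .$$

By (4.2), the two terms involving $V_k$ have total expectation at most $(J+O(1))EM/(1-4\gamma)$. In view of (6.1),

$$\limsup_{n\to\infty}C_n\frac{\log L}{L}\le\frac1{(1-4\gamma)(1-5\gamma)} .$$

Letting $\gamma\to0$ completes the proof. ∎

REMARKS. (1) The lower bounds use a specially constructed procedure and a function which is not a norm. They assert nothing about the best constant for sampling with replacement, or for norms.

(2) Let $C_n^*$ be the least constant in (1.2) when only $K=\{1,\dots,n\}$ is allowed. By Theorems 1(c) and 2, all limit points of $C_n^*\log\log n/\log n$ lie between $\frac12$ and $1$. We expect that the limit is $\frac12$, but have not proved this.
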